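# A Logarithmic Barrier for Spectral Estimation of Systems Drawn from Stick-Breaking Half-Weighted Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The stick-breaking half-weighted model (SB-HWM) of Wu (2014) is a prior on reversible hidden Markov models with infinitely many states. It was designed to estimate the dominant eigenvalues of a metastable system from observations in $K\ge2$ bins. We study how accurate such estimates can be when the system is itself drawn from the untruncated prior and one stationary trajectory of length $N$ is observed. Fix $i\ge2$ and let $\kappa_i=-\log|\lambda_i|$ be the decay rate of the $i$-th eigenvalue. For the non-sticky version of the prior, the optimal error in probability is

$$N^{-1/2}(\log N)^{2\kappa_i/\log K+o(1)}.$$

The posterior attains this rate and no estimator improves the exponent. For the sticky version, we prove the lower bound with $K+1$ in place of $K$ and the upper bound with $(K+1)/2$ in place of $K$. In both versions, and for all hyperparameters, no nontrivial eigenvalue can be estimated at the parametric rate.

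## 1 INTRODUCTION

The slow relaxation of a reversible Markov process is governed by the leading eigenvalues of its transition operator. In practice these must be estimated from a trajectory that has been coarse-grained into finitely many bins. Noé et al. (2013) showed that, when the fast spectrum vanishes and further technical conditions hold, this task reduces to learning a finite hidden Markov model (HMM). To avoid choosing the number of hidden states, Wu (2014) introduced the SB-HWM. He proved that its eigenvalues decay geometrically in expectation under the prior, and he examined the posterior by simulation.

Existing theory does not say how accurate this posterior is, or whether another method could do much better. For a regular HMM with a known finite number of states, the error is of order $N^{-1/2}$ (Bickel et al., 1998). The transition matrix retains this rate even with nonparametric emissions (Moss and Rousseau, 2022). Gassiat and Rousseau (2014) allow an unknown but finite number of states. The lower bounds of Hsu et al. (2019) concern fully observed finite chains. Webber et al. (2021) bound the errors of the variational method, and Katz et al. (2025) analyze exponential fitting with a structured spectral tail. Wu et al. (2015) use observable operator models to estimate the spectra of finite-rank processes.

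The closest precedent for our mechanism is the work of Huang et al. (2016). They show that a generic $L$-state HMM has a realization computable from the exact probabilities of words of length about $2\log_K L$. Such identifiability does not by itself control statistical error, as the lower bounds of Sharan et al. (2017) illustrate. We know of no earlier eigenvalue rate, upper or lower, for draws from an infinite HMM prior.

In this paper we prove both. The rates have a simple interpretation. A trajectory of length $N$ visits of order $\log N$ hidden states. These states can conceal the behavior of a slow mode for about $2\log_K\log N$ time steps, during which the mode decays by a power of $\log N$. We construct a perturbation that produces such a delay, and a nonlinear filter which shows that a much longer delay is impossible.

Section 2 recalls the model and Section 3 states the results. Section 4 describes the two constructions. All proofs are given in the supplementary material after the references.

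## 2 BACKGROUND

### 2.1 STICK-BREAKING HALF-WEIGHTED MODELS

Fix $K\ge2$ and positive hyperparameters, and write $[n]=\{1,\dots,n\}$. The parameter $\theta$ consists of the independent variables

$$\begin{aligned}
(w_j)&\sim\mathrm{GEM}(\alpha_w), &\gamma_{jl}=\gamma_{lj}&\sim\mathrm{Gamma}(\alpha_\gamma,\beta_\gamma),\\
w_j^d&\sim\mathrm{Gamma}(\alpha_d,\beta_d), &(b_j(y))_{y\in[K]}&\sim\mathrm{Dir}(\alpha_b,\dots,\alpha_b).
\end{aligned}$$

They define the symmetric matrix $\bar{\mathbf H}$ with entries

$$\bar h_{jl}=\gamma_{jl}\,(w_jw_l+w_jw_j^d\,1_{j=l}).\tag{1}$$

This is the *sticky* SB-HWM. Setting $w_j^d\equiv0$ gives the *non-sticky* SB-HWM, which is also considered by Wu (2014). We denote either prior by $\Pi$.

Let $r$ be the spectral radius of $\bar{\mathbf H}$ and $\psi$ its positive unit eigenvector. The hidden chain $\{s_n\}$ is stationary, with transition matrix $\mathbf A$ and stationary distribution $\pi$ given by

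$$a_{jl}=\frac{\bar h_{jl}\psi_l}{r\psi_j},\qquad \pi_j=\psi_j^2 .$$

State $j$ emits symbol $y$ with probability $b_j(y)$, and we observe $y_0,\dots,y_N$. Almost surely, the nonzero eigenvalues of $\mathbf A$ satisfy $1=\lambda_1>|\lambda_2|>|\lambda_3|>\cdots$ (Lemma 6). Their eigenfunctions, normalized in $L^2(\pi)$, are denoted by $\phi_i$.

### 2.2 OBSERVABLE OPERATORS

Following Jaeger (2000), put $\mathbf D_y=\mathrm{diag}(b_j(y))$ and $\mathbf M_y=\mathbf D_y\mathbf A$. For a word $\mathbf y=(y_1,\dots,y_t)$ put $\mathbf M_{\mathbf y}=\mathbf M_{y_1}\cdots\mathbf M_{y_t}$. For a function $f$ of finitely many symbols, define

$$(\mathcal Tf)(j)=\mathbb E_\theta[f(y_0,y_1,\dots)\mid s_0=j].$$

Signed measures $\nu$ on the states are row vectors, and functions $U$ are column vectors. We use the dual norms

$$\|\nu\|=\sum_j j^p|\nu_j|,\qquad \|U\|=\sup_j j^{-p}|U(j)|,$$

where $p$ is a large constant fixed in Section A. The ordinary supremum norm is $|\cdot|_\infty$.

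## 3 LIMITS OF SPECTRAL ESTIMATION

Let $\sigma=2$ for the sticky model and $\sigma=1$ for the non-sticky model, and put

$$K_+=K+\sigma-1,\qquad K_-=K_+/\sigma .$$

Thus $K_+=K_-=K$ in the non-sticky model, while $K_+=K+1$ and $K_-=(K+1)/2$ in the sticky model. Fix $i\ge2$. For $Q>1$ define

$$\varepsilon_N(Q)=N^{-1/2}(\log N)^{2\kappa_i/\log Q},\qquad \kappa_i=-\log|\lambda_i(\theta)|.$$

In this section, probabilities refer to drawing $\theta$ from $\Pi$ and then drawing the data from $\theta$.

**Theorem 1.** *If $Q>K_+$, then every sequence of estimators $\hat\lambda_N$, possibly randomized, satisfies*

$$\Pr\big(|\hat\lambda_N-\lambda_i(\theta)|\le\varepsilon_N(Q)\big)\to0.$$

The proof allows the estimator to know the weights, the emission probabilities, and all $\gamma_{jl}$ outside a corner of $o(\log N)$ rows and columns.

**Theorem 2.** *If $1<Q<K_-$, then*

$$\Pi\big(\theta':|\lambda_i(\theta')-\lambda_i(\theta)|>\varepsilon_N(Q)\ \big|\ y_0,\dots,y_N\big)\to0\quad\text{in probability.}$$

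Letting $Q$ approach $K$ from both sides gives the exact exponent in the non-sticky case.

**Corollary 3.** *In the non-sticky model, let $\hat\lambda_N$ be a posterior draw or the posterior median of $\lambda_i$. Then*

$$\frac{\log\big(\sqrt N\,|\hat\lambda_N-\lambda_i|\big)}{\log\log N}\to\frac{2\kappa_i}{\log K}\quad\text{in probability,}$$

*and no estimator has a smaller exponent.*

In the sticky model, the ratio of the upper and lower exponents tends to one as $K\to\infty$. None of the exponents depends on the hyperparameters except through $\kappa_i$. In particular, the loss cannot be removed by choosing $\alpha_w$ to make the spectrum sparser. It is mild for slow modes and for fine discretizations.

## 4 DELAYS AND FILTERS

### 4.1 A DELAY MADE OF RARE STATES

A signed combination of rare states can imitate a device that emits $t$ plausible symbols and then places the chain in a prescribed state $o$.

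**Proposition 4.** *Let $Q>K_+$. For almost every $\theta$ and every state $o$, there are $c,C>0$ with the following property. For all large $t$, there are an integer $d\le Ct$ and a signed measure $\nu$ on $[m]$, where $m=K_+\lceil t^2Q^t\rceil$, such that $\|\nu\|\le e^{Cm}$ and*

$$\sum_{|\mathbf y|=t}\ \sum_{|\mathbf y'|=d}\big\|\big(\nu\mathbf M_{\mathbf y}-\mathbf M_{\mathbf y}(o,o)\,\delta_o\big)\mathbf M_{\mathbf y'}\big\|\le e^{-ct^2}.\tag{2}$$

If $\phi_i(o)\ne0$, then $\nu\phi_i$ is of order $\lambda_i^{-t}$. We perturb $\bar{\mathbf H}$ in the direction $uu^\intercal$, where $u_j=\nu_j/\psi_j$. This moves $\lambda_i$ at speed of order $|\lambda_i|^{-2t}$, while the Fisher information per observation is only $O(t)$. The perturbation is invisible to the prior as long as $m=o(\log N)$, which leads to Theorem 1.

### 4.2 A FILTER THAT ISOLATES ONE MODE

In the other direction, a nonlinear function of the observations suppresses all modes but one at a doubly exponential rate.

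**Proposition 5.** *Let $1<Q<K_-$. For almost every $\theta$ and every $i$, there are a constant $R$ and functions $g_0,g_1,\dots$, with $g_t$ depending on at most $R(t+1)$ consecutive symbols, such that for all $t\ge0$,*

$$|g_t|_\infty+\Big\|\sum_{k=0}^t\mathbf A^{t-k}\mathcal Tg_k-\lambda_i^t\phi_i\Big\|_{L^2(\pi)}\le R\exp(-Q^t).\tag{3}$$

The filter depends on the unknown $\theta$. However, the $g_t$ decay so quickly that sampling errors can be controlled for all such filters at once. This leads to Theorem 2.

## 5 CONCLUSION

For systems drawn from an SB-HWM, eigenvalue estimation loses a power of $\log N$ relative to the parametric rate, and the exact posterior loses no more than such a power. The power is determined exactly for the non-sticky model. For the sticky model with fixed $K$, a gap remains between the two exponents. Theorem 2 concerns the untruncated posterior and makes no claim about samplers with a fixed truncation level. Theorem 1 applies to them as to any estimator.

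# SUPPLEMENTARY MATERIAL

Constants $c,C$ may depend on $\theta$ and may change from line to line. When a size parameter $n$ is in use, $X\lesssim Y$ means $X\le e^{o(n)}Y$. The factor depends on $\theta$ and on fixed constants, but not on the vectors or states under consideration.

We use one standard variance bound. If $\eta_1,\dots,\eta_N$ are successive time shifts of a function of $\ell$ consecutive states and symbols, then

$$\operatorname{Var}\sum_n\eta_n\le2N\Big(\ell+\frac1{1-|\lambda_2|}\Big)\mathbb E\eta_1^2.\tag{4}$$

Indeed, the correlation at lag $k\ge\ell$ is at most $|\lambda_2|^{k-\ell+1}$ in absolute value.

## A PROPERTIES OF A TYPICAL DRAW

Call a positive array *tame* if its $(j,l)$ entry lies between $C^{-1}(jl)^{-q}$ and $C(jl)^q$ for some $C,q$. For sequences, take $l=1$. Put

$$\rho=e^{-1/\alpha_w},\qquad \omega_j=\frac{\|\bar{\mathbf H}e_j\|_2}{\psi_j},\qquad \tilde\gamma_{jl}=\frac{\bar h_{jl}}{w_jw_l},$$

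so that $\tilde\gamma_{jl}=\gamma_{jl}$ for $j\ne l$. Let $\tilde{\boldsymbol\Gamma}_n=[\tilde\gamma_{jl}]_{j,l\le n}$. The set

$$J_n=[n]\cup\{\sigma n+1,\dots,K_+n\}$$

has $Kn$ elements. Define the square matrix

$$\mathbf Z_n=\big[b_j(y)\tilde\gamma_{jl}\big]_{j\in J_n,\ (l,y)\in[n]\times[K]}.$$

**Lemma 6.** *Almost surely:*

1. *$w_j=\rho^{j+o(j)}$.*
2. *The arrays $\gamma_{jl}$, $\psi_j/w_j$, $\omega_j$ and, in the sticky model, $w_j^d$ are tame.*
3. *The inverses of $\tilde{\boldsymbol\Gamma}_n$ and $\mathbf Z_n$ have norm at most $n^C$ for all large $n$.*
4. *There are infinitely many nonzero eigenvalues. They are simple and have distinct moduli.*

*Proof.* (1) Write $w_j=V_j\prod_{l<j}(1-V_l)$. The variables $-\log(1-V_l)$ are independent exponentials with mean $1/\alpha_w$, and $\log V_j=o(j)$ by Borel–Cantelli. The strong law gives the claim.

(2) A Gamma variable has exponential tails, and it lies in any interval of length $x$ with probability at most $Cx^c$. Hence $\gamma_{jl}$ and $w_j^d$ are tame by Borel–Cantelli, and so is $\|\bar{\mathbf H}e_j\|_2/w_j$. In particular $\bar{\mathbf H}$ is Hilbert–Schmidt with positive entries, so the Perron–Frobenius theorem for compact operators applies. The remaining claims follow from

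$$\bar h_{j1}\psi_1\le r\psi_j\le\|\bar{\mathbf H}e_j\|_2 .$$

(3) We first use an estimate of the type introduced by Wegner (1981). A Gamma density is unimodal, so translating it by $x$ changes its law by at most $Cx^c$ in total variation. Given the weights, the diagonal entries of $\tilde{\boldsymbol\Gamma}_n$ are independent Gamma variables multiplied by factors at least one. The laws of $\tilde{\boldsymbol\Gamma}_n$ and $\tilde{\boldsymbol\Gamma}_n+3x\mathbf I$ therefore differ by at most $Cnx^c$. For the $k$-th ordered eigenvalue $\mu_k$,

$$\Pr(|\mu_k|\le x)\le\Pr(\mu_k\le x)-\Pr(\mu_k+3x\le x)\le Cnx^c.$$

A union bound and Borel–Cantelli prove the claim for $\tilde{\boldsymbol\Gamma}_n$.

For $\mathbf Z_n$ we bound the distance from a row to the span of the others, as in Rudelson and Vershynin (2008). A row $j>n$ is independent of all other rows. Let $x$ be a unit vector orthogonal to those rows, and choose $(l,y)$ with $|x_{l,y}|\ge(Kn)^{-1/2}$. Write $b_j(y')=\xi_{y'}/\sum_k\xi_k$ with independent Gamma variables $\xi_k$.

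The interval bound for $\xi_y$ and the tail bound for $\sum_k\xi_k$ give $|\sum_{y'}b_j(y')x_{l,y'}|\ge n^{-C}$, except with probability $O(n^{-4})$. The interval bound for $\gamma_{jl}$ then shows that row $j$ has inner product at least $n^{-C'}$ in modulus with $x$, with the same exception. By Borel–Cantelli, for all large $n$ and every $j>n$ in $J_n$, the equation $\mathbf Z_nx=e_j$ has a solution of polynomial norm.

To solve $\mathbf Z_nx=v$ in general, first take $x_{l,y}=(\tilde{\boldsymbol\Gamma}_n^{-1}v_{[n]})_l$ for every $y$. This solves the first $n$ equations because $\sum_yb_j(y)=1$. The other rows have polynomially bounded entries, and their residuals are removed by the solutions just found.

(4) The rank is infinite by (3). Each gap $r|\lambda_k|-r|\lambda_{k+1}|$ is a nonnegative Lipschitz function of $\bar{\mathbf H}$ in operator norm. Any finite corner of $\bar{\mathbf H}$ has a conditional density given the other variables. By Rademacher's theorem, almost surely every vanishing gap has zero derivative in every finitely supported symmetric direction. By approximation, this extends to the directions $vv^\intercal$ with $v\in\ell^2$.

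If several nonzero eigenvalues had the same modulus, take $v$ to be an eigenvector of one of them. This direction moves exactly one of those moduli at first order, a contradiction. ∎

By Lemma 6,

$$a_{jl}=c_j\tilde\gamma_{jl}z_l,\qquad z_l=w_l\psi_l=\rho^{2l+o(l)},\qquad a_{jj}=\rho^{2j/\sigma+o(j)},\tag{5}$$

where $c_j=w_j/(r\psi_j)$ is tame. Moreover, $a_{jl}/w_l^2$ is tame off the diagonal, $a_{jj}/w_j^{2/\sigma}$ is tame, and $|\phi_i(j)|\le\omega_j/(r|\lambda_i|)$. We fix $p$ large enough for the proof of Lemma 7 below and so that, for all $i$ and $o$,

$$c_j\gamma_{jl}\le C(jl)^p,\qquad\|\phi_i\|<\infty,\qquad\sum_l\frac{\omega_la_{jl}^2}{a_{ol}}\le C_o\,j^{2p}.\tag{6}$$

Summing (5) over $l$ gives a constant $C_0\ge1$ with $\sum_y\|\nu\mathbf M_y\|\le C_0\|\nu\|$. It also gives

$$\sum_{l>n}a_{jl}\,l^p\lesssim\begin{cases}j^p\rho^{2n},& j\le n\text{ or }j>\sigma n,\\ j^p\rho^{2n/\sigma},&\text{all }j.\end{cases}\tag{7}$$

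**Lemma 7.** *Almost surely, the functions $\mathcal Tf$ are dense, in the norm $\|\cdot\|$, among functions with $U(j)=o(j^p)$.*

*Proof.* We first show that $\|\nu\|<\infty$ and $\nu\mathbf A=0$ imply $\nu=0$. For $l\le n$,

$$\sum_{j\le n}\nu_jc_j\tilde\gamma_{jl}=-\sum_{j>n}\nu_jc_j\gamma_{jl}=O(n^{q-p}),$$

with $q$ independent of $p$. Lemma 6(3) gives $\nu_jc_j=O(n^{q'-p})$, again with $q'$ independent of $p$. Take $p>q'$ and let $n\to\infty$.

Now suppose that $\|\nu\|<\infty$ and $\nu$ annihilates every $\mathcal Tf$. Since $\omega_l\ge r$ and $a_{ol}\le\pi_l/\pi_o$, (6) shows that $U=(\nu\mathbf A)/\pi$ lies in $L^2(\pi)$. With $b(1)=(b_j(1))_j$, for all $k\ge1$,

$$0=\nu\mathbf A^{k+1}b(1)=\sum_i\lambda_i^k\langle U,\phi_i\rangle_\pi\langle b(1),\phi_i\rangle_\pi .$$

The moduli of the $\lambda_i$ are distinct, so every coefficient vanishes. The $b_j(1)$ have densities and are independent of each other and of $\mathbf A$, so almost surely $\langle b(1),\phi_i\rangle_\pi\ne0$ for all $i$. Hence $\mathbf AU=0$. By reversibility $\nu\mathbf A^2=0$, and so $\nu=0$. The Hahn–Banach theorem finishes the proof. ∎

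## B PROOF OF THE LOWER BOUND

### B.1 REVERSING ONE TIME STEP

Define seminorms

$$[\nu]_d=C_0^{-d}\sum_{|\mathbf y|=d}\|\nu\mathbf M_{\mathbf y}\|.$$

They are nonincreasing in $d$ and satisfy $[\nu]_{d+1}=C_0^{-1}\sum_y[\nu\mathbf M_y]_d$.

**Lemma 8.** *Let $0<\beta<2/(K_+-1)$. For all large $n$ and all signed measures $\mu_1,\dots,\mu_K$ with $T=\sum_y\|\mu_y\|<\infty$, there is a signed measure $\nu$ on $[K_+n]$ such that*

$$\|\nu\|\lesssim\rho^{-2n}T,\qquad\sum_y[\nu\mathbf M_y-\mu_y]_d\le\rho^{\beta n}T\quad\text{for }d\ge C\log n.$$

*Proof.* Choose $\beta'$ and $\delta\in(0,1)$ with $\beta<\beta'(1-\delta)$ and $\beta'(K_+-1+\delta)<2$. We construct, by induction on $m$, linear maps $\mathcal R_m$ from signed measures to signed measures on $[m]$ such that

$$\|\mathcal R_m\mu\|\le\rho^{-\delta m}\|\mu\|,\qquad[\mu-\mathcal R_m\mu]_{d_m}\le C_1\rho^{\beta'm}\|\mu\|,\tag{8}$$

with $d_m=O(\log m)$. For $m$ below a large threshold, take $\mathcal R_m=0$ and $d_m=0$, and choose $C_1$ accordingly.

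*Step 1: solving an equation with $\mathcal R_m$.* Suppose (8) holds for $m=\lfloor(1-\delta)n\rfloor$. Write $\mu^{\le}$ and $\mu^{>}$ for the restrictions of $\mu$ to $[n]$ and to its complement, and let $\Phi\mu=\mu^\le+\mathcal R_m\mu^>$. Put

$$X=\sum_y\Big(\sum_{l\le n}\frac{|\mu_y(l)|}{z_l}+\rho^{-2n}\|\mu_y^>\|\Big).$$

Consider the $Kn$ linear equations

$$\Phi(\nu\mathbf M_y)(l)/z_l=(\Phi\mu_y)(l)/z_l,\qquad l\in[n],\ y\in[K],\tag{9}$$

for a signed measure $\nu$ on $J_n$.

By (5), the part $(\nu\mathbf M_y)^\le$ contributes $\sum_j\nu_jc_j\mathbf Z_n(j,(l,y))$ to the left side. By (7), $\|(\nu\mathbf M_y)^>\|\lesssim\rho^{2n}\|\nu\|$. Since $\mathcal R_m$ takes values on $[m]$, the remaining contribution is

$$\lesssim\rho^{-2m}\rho^{-\delta m}\rho^{2n}\|\nu\|\le\rho^{\delta n}\|\nu\|.$$

In the same way, the right side of (9) is $\lesssim X$. By Lemma 6(3) and a Neumann series, (9) has a unique solution for large $n$. For this solution, $\nu\mathbf M_y-\mu_y=(\mathrm{Id}-\mathcal R_m)(\nu\mathbf M_y-\mu_y)^>$. Therefore

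$$\|\nu\|\lesssim X,\qquad\sum_y[\nu\mathbf M_y-\mu_y]_{d_m}\lesssim C_1\rho^{\beta'm+2n}X.\tag{10}$$

The hidden factors do not depend on $C_1$.

*Step 2: the induction.* Given a large $M$, put $n=\lfloor M/K_+\rfloor$. Let $\mathcal R_M$ be the identity on measures supported in $[M]$. For $\mu$ supported outside $[M]$, let $\mathcal R_M\mu$ be the solution of (9) with $\mu_y=\mu\mathbf M_y$.

Since $M\ge\sigma n$, (5)–(7) give $X\lesssim\|\mu\|$. By (10), $\mathcal R_M$ has norm $\lesssim1$, and its error at depth $d_M=d_m+1$ is $\lesssim C_1\rho^{(2+\beta'(1-\delta))n}\|\mu\|$. As $2+\beta'(1-\delta)>\beta'K_+$, this proves (8) for $M$.

Finally, for arbitrary $\mu_y$ we have $X\lesssim\rho^{-2n}T$, and (10) gives the lemma. ∎

### B.2 PROOF OF PROPOSITION 4

Choose $\beta$ with $2/(Q-1)<\beta<2/(K_+-1)$. Put $n_k=\lceil t^2Q^k\rceil$ and $d=\lceil C\log n_t\rceil=O(t)$.

For words of length $t$, set $\mu_{\mathbf y}=\mathbf M_{\mathbf y}(o,o)\delta_o$. For $k=1,\dots,t$ and each word $\mathbf y$ of length $t-k$, obtain $\mu_{\mathbf y}$ by applying Lemma 8 with $n=n_k$ to $(\mu_{\mathbf yy})_{y\in[K]}$. Let $\nu$ be the measure attached to the empty word.

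Put $T_k=\sum_{|\mathbf y|=t-k}\|\mu_{\mathbf y}\|$. Then $T_0\le o^p$ and $T_k\le\rho^{-(2+o(1))n_k}T_{k-1}$, uniformly in $k$ as $t\to\infty$. This gives $\|\nu\|\le e^{Cm}$. It also bounds the total error made at stage $k$ by

$$\rho^{\beta n_k}T_{k-1}\le\rho^{(\beta-2/(Q-1)-o(1))n_k}\le e^{-ct^2}.$$

Write $\nu\mathbf M_{\mathbf y}-\mu_{\mathbf y}$ as a telescoping sum over the stages. Each later multiplication by the $\mathbf M_y$, summed over $y$, costs at most a factor $C_0$. The left side of (2) is therefore at most $tC_0^{t+d}e^{-ct^2}$. Decreasing $c$ proves the proposition. ∎

### B.3 PROOF OF THEOREM 1

Choose $K_+<Q_1<Q_2<Q$ and set

$$t=\Big\lfloor\frac{\log\log N}{\log Q_2}\Big\rfloor,\qquad m=K_+\lceil t^2Q_1^t\rceil=o(\log N).$$

Partition the range of $(\gamma_{jl})_{j\le l\le m}$ into cubes of side $N^{-1/4}$. The *cell* of $\theta$ is specified by its cube and by the exact values of all its other coordinates. We show that, for almost every $\theta_0$, the probability of the event in Theorem 1 conditional on the cell of $\theta_0$ tends to zero. The theorem then follows by dominated convergence.

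*Step 1: two consequences of the delay.* In this step all quantities refer to $\theta_0$. Choose $o$ with $\phi_i(o)\ne0$, and take $\nu$ and $d$ from Proposition 4 with base $Q_1$. Summing inside the norm in (2) gives

$$\|\nu\mathbf A^{t+d}-\mathbf A^t(o,o)\,\delta_o\mathbf A^d\|\le e^{-ct^2}.$$

Apply this measure to $\phi_i$ and to the constant function. Since $\mathbf A^t(o,o)\to\pi_o$ and $d=O(t)$,

$$\lambda_i^t\,\nu\phi_i\to\pi_o\phi_i(o)\ne0,\qquad\nu\mathbf 1\to\pi_o.\tag{11}$$

Let $\ell=t+d+1$ and define

$$\chi(\nu)=\sum_{|\mathbf y|=\ell}\sum_l\omega_l\frac{(\nu\mathbf M_{\mathbf y})(l)^2}{\mathbf M_{\mathbf y}(o,l)}.$$

We claim that

$$\chi(\nu)\le C,\qquad\chi(|\nu|)\le N^{o(1)}.\tag{12}$$

By (2), for words of length $\ell-1$ we can write $\nu\mathbf M_{\mathbf y}=\tau_{\mathbf y}+e_{\mathbf y}$, where $0\le\tau_{\mathbf y}\le\mathbf M_{\mathbf y}(o,\cdot)$ entrywise and $\sum_{\mathbf y}\|e_{\mathbf y}\|\le e^{-ct^2}$. Up to a factor two, we may treat the two parts separately. The $\tau_{\mathbf y}$ contribute at most

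$$\sum_l\omega_l\mathbf A^\ell(o,l)\le\sum_l\omega_l\pi_l/\pi_o<\infty.$$

For the $e_{\mathbf y}$, the path that stays at $o$ until the last step gives $\mathbf M_{\mathbf yy}(o,l)\ge c^\ell a_{ol}$. Minkowski's inequality and (6) then bound their contribution by $C^\ell\sum_{\mathbf y}\|e_{\mathbf y}\|^2$, which tends to zero. The same argument gives $\chi(|\nu|)\le C^\ell\|\nu\|^2\le N^{o(1)}$.

*Step 2: the perturbation.* Put $u_j=\nu_j/\psi_j(\theta_0)$. By (1), adding a multiple of $uu^\intercal$ to $\bar{\mathbf H}$ translates the corner $(\gamma_{jl})_{j,l\le m}$ along a fixed vector $\Delta$. Both $\|u\|_2$ and $|\Delta|_\infty$ are at most $e^{Cm}=N^{o(1)}$. A dot denotes differentiation along $\Delta$.

Let $\mathcal N$ consist of the parameters obtained from $\theta_0$ by changing each corner coordinate by at most $2N^{-1/4}$. By tameness, the following hold on $\mathcal N$ for large $N$:

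- The prior density of the corner varies by at most a factor two.
- Each entry of $\bar{\mathbf H}$ is within a factor $1\pm\xi$ of its value at $\theta_0$, where $\xi=N^{-1/5}$.

Thus $\bar{\mathbf H}$ changes by $O(\xi)$ in operator norm, and so do its first $i$ eigenvalues and unit eigenvectors. Its $i$-th unit eigenvector is the entrywise product $\psi\phi_i$. First-order perturbation theory and (11) give, throughout $\mathcal N$,

$$\dot\lambda_i=\frac{\langle u,\psi\phi_i\rangle^2-\lambda_i\langle u,\psi\rangle^2}{r}\ge c\,|\lambda_i(\theta_0)|^{-2t}.$$

Let $L=\sup_{\mathcal N}(\log N)^{2\kappa_i/\log Q}$. Since $Q_2<Q$, for large $N$ we obtain

$$\dot\lambda_i\ge3t^3L\quad\text{on }\mathcal N.\tag{13}$$

*Step 3: the Fisher information.* Fix $\theta\in\mathcal N$. The likelihood is

$$r^{-N}\psi^\intercal\mathbf D_{y_0}\bar{\mathbf H}\mathbf D_{y_1}\cdots\bar{\mathbf H}\mathbf D_{y_N}\psi.$$

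By the product rule, the score is the conditional expectation, given the data, of

$$\frac{\dot\psi_{s_0}}{\psi_{s_0}}+\frac{\dot\psi_{s_N}}{\psi_{s_N}}+\sum_{n=0}^{N-1}(\zeta_n-\mathbb E\zeta_n),\qquad\zeta_n=\frac{u_{s_n}u_{s_{n+1}}}{\bar h_{s_ns_{n+1}}}.$$

The first two terms have $L^2$ norm $\|\dot\psi\|_2\le C\|u\|_2^2\le N^{o(1)}$. Since $|\zeta_n|\le N^{o(1)}$, the summands within distance $\ell+1$ of either end also contribute at most $N^{o(1)}$.

By the Markov property, every other $\zeta_n$ can be replaced, without changing the score, by

$$\eta_n=\mathbb E[\zeta_n\mid s_{n-\ell},\ y_{n-\ell+1},\dots,y_{n+\ell},\ s_{n+\ell+1}].$$

Write $\mathbf W_{\mathbf y}=\mathbf D_{y_1}\bar{\mathbf H}\cdots\mathbf D_{y_\ell}\bar{\mathbf H}$. Suppose that the two end states are $j,l$, and that the two words read outwards from the central transition are $\mathbf y,\mathbf y'$. This event has probability $r^{-2\ell-1}\psi_j\psi_l(\mathbf W_{\mathbf y}^\intercal\bar{\mathbf H}\mathbf W_{\mathbf y'})_{jl}$, and on it

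$$\eta_n=\frac{(u^\intercal\mathbf W_{\mathbf y})_j\,(u^\intercal\mathbf W_{\mathbf y'})_l}{(\mathbf W_{\mathbf y}^\intercal\bar{\mathbf H}\mathbf W_{\mathbf y'})_{jl}}.$$

The denominator is at least $\mathbf W_{\mathbf y}(o,j)\,\bar h_{oo}\,\mathbf W_{\mathbf y'}(o,l)$. Hence

$$\mathbb E\eta_n^2\le\frac{Y^2}{r\bar h_{oo}},\qquad Y=r^{-\ell}\sum_{\mathbf y,l}\psi_l\frac{(u^\intercal\mathbf W_{\mathbf y})_l^2}{\mathbf W_{\mathbf y}(o,l)}.$$

We compare $Y$ with the quantities of Step 1. The number $r^\ell$ and all entries of $\mathbf W_{\mathbf y}$ are within a factor $1\pm O(\ell\xi)$ of their values at $\theta_0$. Also

$$\psi_l(\theta)\le\|\bar{\mathbf H}e_l\|_2/r\le C\omega_l(\theta_0)\psi_l(\theta_0).$$

At $\theta_0$ we have $\mathbf M_{\mathbf y}(j,l)=r^{-\ell}\mathbf W_{\mathbf y}(j,l)\psi_l/\psi_j$. Therefore (12) gives

$$Y\le C\big(\chi(\nu)+\ell^2\xi^2\chi(|\nu|)\big)\le C.$$

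Conditional expectation decreases the $L^2$ norm. By (4), the Fisher information of the data along $\Delta$ satisfies, for large $N$,

$$I_N(\theta)\le CNt+N^{o(1)}\le Nt^2\quad\text{on }\mathcal N.\tag{14}$$

*Step 4: averaging over the cell.* Let $h=N^{-1/2}t^{-3}$. For $\theta$ in the cell of $\theta_0$, the points $\theta_k=\theta+kh\Delta$, $1\le k\le t$, lie in $\mathcal N$. By (14), each of their data distributions is within total variation distance $th\sqrt{Nt^2}=1/t$ of that of $\theta$. By (13), their $i$-th eigenvalues are at least $3L/\sqrt N$ apart.

Put $S(\theta)=\Pr_\theta(|\hat\lambda_N-\lambda_i(\theta)|\le L/\sqrt N)$. The events defining the $S(\theta_k)$ are disjoint, so

$$\sum_{k=1}^tS(\theta_k)\le2.$$

Average this inequality over $\theta$ uniform in the cell. Each translation changes the uniform law by at most $m^2th|\Delta|_\infty N^{1/4}=o(1)$ in total variation. The uniform average of $S$ is therefore at most $2/t+o(1)$. The conditional prior has density at most two with respect to the uniform law, and $\varepsilon_N(Q)\le L/\sqrt N$ on the cell. This proves the theorem. ∎

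## C PROOF OF THE UPPER BOUND

### C.1 INTERPOLATION BY OBSERVABLE FUNCTIONS

**Lemma 9.** *Let $\beta>2/(K-1)$. For every $m$ there is a linear map $v\mapsto f_v$, from $\mathbb R^m$ to functions of $O(1+\log m)$ consecutive symbols, such that*

$$\mathcal Tf_v=v\text{ on }[m],\qquad\|\mathcal Tf_v\|\le S_m|v|_\infty,\qquad|f_v|_\infty\le C\rho^{-\beta m}|v|_\infty,$$

*where $S_m=e^{o(m)}$.*

*Proof.* Choose $\delta\in(0,1/4)$ with $\beta(K-1-\sigma\delta)>2$. We use induction on $m$, carrying the bound $S_m\le2\rho^{-\delta m/4}$.

For $m$ below a large threshold, use Lemma 7 to approximate the indicators of the first $m$ states. The restriction of the approximations to $[m]$ is nearly the identity matrix, and inverting it gives exact interpolation with $S_m\le2$. Choose $C$ to cover these finitely many cases.

For larger $m$, let $n=\lceil m/K_+\rceil$ and $m'=\lceil\sigma(1+\delta)n\rceil$. Then $m'\le3n$, and $m'/m$ is bounded by a constant less than one. Let $|v|_\infty\le1$, and extend $v$ by zeros to $[K_+n]$. Put

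$$x=\mathbf Z_n^{-1}(v_j/c_j)_{j\in J_n},\qquad u_y(l)=x_{l,y}/z_l\quad(l\le n),$$

with $u_y=0$ elsewhere. By (5), (6) and Lemma 6(3), the function $U_0=\sum_y\mathbf M_yu_y$ equals $v$ on $J_n$ and satisfies $\|U_0\|\lesssim1$.

In the sticky model the states $n<l\le2n$ remain to be treated. For these states, redefine

$$u_y(l)=\frac{v_l-U_0(l)}{a_{ll}}\quad\text{for every }y.$$

The diagonal entry $a_{ll}$ now corrects the value at $l$ exactly. Since $|u_y(l)|\lesssim\rho^{-l}$, the off-diagonal effect of all these changes has norm $\lesssim\sum_{l>n}\rho^{2l-l}\lesssim\rho^n$.

In either model we have found functions $u_y$, supported on $[\sigma n]$, such that $U=\sum_y\mathbf M_yu_y$ satisfies

$$|u_y|_\infty\lesssim\rho^{-2n},\qquad\|U\|\lesssim1,\qquad\max_{j\le m}|U(j)-v_j|\lesssim\rho^n.$$

Let $f^y$ be the interpolant of $u_y$ at level $m'$, and put $f(y_0,y_1,\dots)=f^{y_0}(y_1,\dots)$. Then $\mathcal Tf=\sum_y\mathbf M_y\mathcal Tf^y$. The function $\mathcal Tf^y-u_y$ vanishes on $[m']$ and has norm at most $S_{m'}|u_y|_\infty$. By (7),

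$$\|\mathcal Tf-U\|\lesssim\rho^{2m'/\sigma}S_{m'}\rho^{-2n}\lesssim\rho^{\delta n}.$$

The linear map $v\mapsto(\mathcal Tf)|_{[m]}$ is thus within $1/2$ of the identity. Composing with its inverse gives exact interpolation, with $S_m\lesssim1$ and

$$|f_v|_\infty\lesssim C\rho^{-\beta m'-2n}.$$

The hidden factors do not depend on $C$. Our choice of $\delta$ gives $\beta\sigma(1+\delta)+2<\beta K_+$, which closes the induction. Each step adds one symbol, and there are $O(\log m)$ steps. ∎

### C.2 PROOF OF PROPOSITION 5

Since $Q<K_-=1+(K-1)/\sigma$, we can choose $\beta$ with

$$\frac2{K-1}<\beta<\frac2{\sigma(Q-1)}.$$

Put $m_t=\lceil Q^t\rceil$ and $V_0=-\phi_i$. Given $V_t$, let $g_t$ be the interpolant of $-V_t|_{[m_t]}$ from Lemma 9, and set

$$E_t=V_t+\mathcal Tg_t,\qquad V_{t+1}=\mathbf AE_t.$$

By induction, $E_t=\sum_{k\le t}\mathbf A^{t-k}\mathcal Tg_k-\lambda_i^t\phi_i$.

The function $E_t$ vanishes on $[m_t]$ and satisfies $\|E_t\|\le e^{o(m_t)}\|V_t\|$. By (7), $\|V_{t+1}\|\le\rho^{2m_t/\sigma-o(m_t)}\|V_t\|$. Iterating this bound and applying Lemma 9 gives

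$$\|V_t\|\le C\rho^{\left(\frac2{\sigma(Q-1)}-o(1)\right)Q^t},\qquad|g_t|_\infty\le C\rho^{\left(\frac2{\sigma(Q-1)}-\beta-o(1)\right)Q^t}.$$

The norm $\|\cdot\|$ dominates the $L^2(\pi)$ norm up to a constant, and $g_t$ depends on $O(t+1)$ symbols. This proves (3) with right side $C\exp(-cQ^t)$. Running the argument with a slightly larger $Q$ removes the constant $c$. ∎

### C.3 PROOF OF THEOREM 2

Let $\theta'$ be a posterior draw. We use the symmetry that underlies the consistency theorem of Doob (1949): the pair consisting of $\theta'$ and the data has the same law as the pair consisting of $\theta$ and the data. It suffices to show that $|\lambda_i(\theta')-\lambda_i(\theta)|\le\varepsilon_N(Q)$ with probability tending to one.

Choose $Q<Q_1<K_-$ and put $t=\lceil\log\log N/\log Q_1\rceil$, so that $\exp(-Q_1^t)\le1/N$. For an integer $R$, call a parameter *$R$-good* if, for every $j\le i$,

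- $|\lambda_j|-|\lambda_{j+1}|\ge1/R$, and
- Proposition 5 holds for $\lambda_j$ with base $Q_1$ and constant $R$.

The prior probability of being $R$-good tends to one as $R\to\infty$. We may therefore fix $R$ and work on the event that both $\theta$ and $\theta'$ are $R$-good. All constants below are uniform on this event.

*Step 1: uniform control of correlations.* Let $\mathcal F$ be the class of functions

$$F(y_0,y_1,\dots)=\sum_{k=0}^tg_k(y_{t-k},y_{t-k+1},\dots),$$

where $g_k$ is any function of $R(k+1)$ symbols with $|g_k|_\infty\le R\exp(-Q_1^k)$. This class is uniformly bounded and does not depend on the parameter. Also, $\mathcal TF=\sum_k\mathbf A^{t-k}\mathcal Tg_k$. For $n\in\{2,3,4\}$ define

$$C_n^\theta(F,F')=\mathbb E_\theta[F(y_0,y_{-1},\dots)F'(y_n,y_{n+1},\dots)]=\langle\mathbf A\mathcal TF,\ \mathbf A^{n-2}\mathbf A\mathcal TF'\rangle_\pi .$$

The second equality uses reversibility.

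Expand each $g_k$ in indicators of words. The difference between $C_n^\theta$ and its empirical version is then a linear combination of errors in the frequencies of patterns of length $O(t)$. By (4), each such error has $L^2$ norm $O(\sqrt{t/N})$. The bounds on the coefficients, which hold throughout $\mathcal F$, sum to at most

$$\Big(\sum_{k\ge0}K^{R(k+1)}R\exp(-Q_1^k)\Big)^2<\infty.$$

The supremum of the error over $\mathcal F\times\mathcal F$ therefore has expectation $O(\sqrt{t/N})$. The same holds for $\theta'$ by symmetry. Outside an event of probability $o(1)$, we conclude that

$$|C_n^\theta(F,F')-C_n^{\theta'}(F,F')|\le\epsilon:=t/\sqrt N\tag{15}$$

for all $F,F'\in\mathcal F$ and $n\in\{2,3,4\}$.

*Step 2: matching the eigenvalues.* Fix $j\le i$. Let $\lambda'=\lambda_j(\theta')$, and let $F'\in\mathcal F$ be the filter of $\theta'$ for this eigenvalue. By (3),

$$C_n^{\theta'}(F',F')=(\lambda')^{2t+n}+O(1/N).$$

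Put $U'=\mathbf A\mathcal TF'$, computed under $\theta$. By (15),

$$\|U'\|_{L^2(\pi)}^2=(\lambda')^{2t+2}+O(\epsilon),\qquad\|(\mathbf A-\lambda')U'\|_{L^2(\pi)}^2=O(\epsilon).\tag{16}$$

Since $|\lambda'|\ge1/R$, we have $|\lambda'|^{2t+2}\ge(\log N)^{-C}$. The operator $\mathbf A$ is self-adjoint, so $\lambda'$ lies within $N^{-1/5}$ of an eigenvalue of $\theta$ for large $N$.

By the separation condition, different $j\le i$ give different eigenvalues of $\theta$. Hence $|\lambda_j(\theta)|\ge|\lambda_j(\theta')|-N^{-1/5}$ for all $j\le i$. Exchanging $\theta$ and $\theta'$ gives the reverse inequality. The eigenvalue of $\theta$ near $\lambda_i(\theta')$ must therefore be $\lambda_i(\theta)$.

*Step 3: the rate.* Take $j=i$ and write $\lambda=\lambda_i(\theta)$. The rest of the spectrum of $\mathbf A$ is at distance at least $1/(2R)$ from $\lambda'$. Thus (16) implies

$$|\langle\phi_i,U'\rangle_\pi|\ge\tfrac12|\lambda'|^{t+1}\ge\tfrac14|\lambda|^{t+1}.$$

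Let $F\in\mathcal F$ be the filter of $\theta$ for $\lambda$. Applying (3) to $F'$ under $\theta'$, and to $F$ under $\theta$, gives

$$\begin{aligned}
(C_3^{\theta'}-\lambda'C_2^{\theta'})(F,F')&=O(1/N),\\
(C_3^{\theta}-\lambda'C_2^{\theta})(F,F')&=(\lambda-\lambda')\lambda^{t+1}\langle\phi_i,U'\rangle_\pi+O(1/N).
\end{aligned}$$

By (15), the two left sides differ by at most $2\epsilon$. Therefore

$$|\lambda-\lambda'|\le C\epsilon|\lambda|^{-2t}\le Ct\,N^{-1/2}(\log N)^{2\kappa_i/\log Q_1}.$$

Since $\kappa_i\ge1/R$ and $Q<Q_1$, this is at most $\varepsilon_N(Q)$ for large $N$. Letting $R\to\infty$ completes the proof. ∎
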